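# Newton Method Beyond Quadratic Convergence: Local Orders above 2 from Stepsizes Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that scalar stepsizes can raise the local order of the Newton method. In every dimension $d$, we give a stepsize rule with R-order strictly above $2$ on all convex functions with positive definite Hessians and a Hölder continuous third derivative. The rule uses only the gradients and Hessians that the Newton method computes anyway. For generic third derivatives and starting directions, a simpler rule has order $2+2^{-O(d)}$, and $d$ suitable stepsizes reach the minimizer exactly. No deterministic method with the same information can guarantee an order above $2+2^{1-d}$, and exact linesearch guarantees only order $2$.

## 1 Introduction

Stepsizes in the Newton method
$$x^{k+1}=x^k-\alpha_k[\nabla^2f(x^k)]^{-1}\nabla f(x^k)\tag{1}$$
are normally a globalization device. Hanzely, Abdukhakimov and Takáč (2024) showed that they can also exploit smoothness of the third derivative, which gives global rates up to $O(k^{-3})$. Those authors therefore interpret (1) as a third-order method. Their motivation was gradient descent, which stepsizes alone can accelerate (Young, 1953; Altschuler and Parrilo, 2023).

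So far this interpretation is only global. Near the solution, third-order tensor methods have order up to $3$, while the guarantees for (1) stop at $2$. The obstacle looks decisive: the leading error of a Newton step is a vector in $\mathbb R^d$, and a stepsize can cancel only one of its components. We nevertheless ask:

> *Can stepsizes alone make the multivariate Newton method converge faster than quadratically?*

They can. A stepsize close to $1$ has a large effect on the *direction* of the next error. We prove that $d-1$ such stepsizes can always steer the leading error into a direction in which one more stepsize cancels it.

### 1.1 Notation

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ is $C^3$, has positive definite Hessians and has a minimizer $x^*$. Near $x^*$, $\nabla^3f$ is Hölder continuous with exponent $\nu\in(0,1]$.

The last condition follows from the assumption $L_{3,\nu}<\infty$ of Hanzely et al. (2024). We use Euclidean norms and write
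$$e^k=x^k-x^*,\qquad H_k=\nabla^2f(x^k),\qquad n^k=H_k^{-1}\nabla f(x^k),\qquad u^k=n^k/\|n^k\|.$$
A method that reaches $x^*$ stays there. The iterates have *order $\tau$* if $\|e^k\|\le C\theta^{\tau^k}$ for some $\theta\in(0,1)$, where $k$ counts every Newton step. Constants denoted by $C$ or hidden in error terms may depend on $f$, $d$ and $\nu$.

For a symmetric bilinear map $P:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$, let $P(u)=P[u,u]$ and let $\|P\|$ be its operator norm. Throughout,
$$Q=\tfrac12[\nabla^2f(x^*)]^{-1}\nabla^3f(x^*),\qquad m=2^d,\qquad b=8^{d+1}.$$

### 1.2 Stepsizes as a form of shift

Taylor expansion at $x^*$ gives $n^k=e^k-Q(e^k)+O(\|e^k\|^{2+\nu})$. Hence
$$e^{k+1}=(1-\alpha_k)e^k+\alpha_k\big(Q(e^k)+O(\|e^k\|^{2+\nu})\big).\tag{2}$$

**Definition 1.** The *block* with *shifts* $s\in\mathbb R^d$ starting at $x^k$ consists of $d$ steps (1) with
$$\alpha_{k+j}=1-s_j\rho^{2^j},\qquad \rho=\|n^k\|,\qquad j=0,\dots,d-1.$$
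Its *scaled errors* are $z_j=e^{k+j}/\rho^{2^j}$. The *model* $w_j=w_j(P,u,s)$ is defined by
$$w_0=u,\qquad w_{j+1}=s_jw_j+P(w_j).\tag{3}$$

By (2), the scaled errors approximately follow (3) with $P=Q$. Up to normalization, (3) is the shifted tensor power method of Kolda and Mayo (2011). Quadratic convergence corresponds to $z_d=O(1)$, so our goal is to make $z_d$ as small as a power of $\rho$.

## 2 Contributions

- **Order above 2 for every function.** Under Assumption 1 alone, one stepsize rule has order $2+\nu2^{-O(d^3)}$ (Theorem 3). It needs no third derivatives and no additional evaluations.
- **Finite termination.** Every quadratic recursion (3) can be sent to zero by $d$ real shifts (Theorem 1). Generically, $d$ stepsizes take the Newton method from a nearby point exactly to $x^*$ (Corollary 1).
- **A larger order for generic functions.** A simpler rule has order $\big(2^{d-1}+\sqrt{4^{d-1}+\nu}\big)^{1/d}$ (Theorem 2).
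- **Limits.** The gain must be exponentially small in $d$, and it disappears if only the Hessian is Lipschitz (Theorem 4). Neither exact linesearch nor stepsizes in $[0,1]$ can guarantee it (Proposition 1).

**Table 1.** Local orders for $\nu=1$.

| Method | $d=2$ | $d=3$ | General $d$ |
|---|---|---|---|
| Full step or exact linesearch | 2 | 2 | 2 |
| SN, all functions (Theorem 3) | $>2$ | $>2$ | $2+2^{-O(d^3)}$ |
| AN, generic instances (Theorem 2) | 2.058 | 2.010 | $2+\Theta(4^{-d}/d)$ |
| Limit for all deterministic methods (Theorem 4) | 2.414 | 2.206 | $2+\Theta(2^{-d})$ |

These results concern iteration counts in exact arithmetic, and we claim no practical speedup. The neighborhoods are very small, and finding the shifts requires solving a polynomial problem of degree exponential in $d$. The exact optimal order remains open.

### 2.1 Most relevant literature

Hanzely et al. (2024) prove local order at most $5/3$ for their schedule, and Hanzely et al. (2022) prove order $2$ for theirs. Shea and Schmidt (2024) prove order $2$ for exact linesearch and for stepsizes with $|\alpha_k-1|\le\|e^k\|$. We know of no earlier scalar stepsize rule with guaranteed order above $2$ for $d\ge2$.

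For $d=1$ every iteration has the form (1), and higher orders from memory are classical (Traub, 1964). In several variables, known methods of higher order change the direction. They use higher derivatives (Ahmadi, Chaudhry and Zhang, 2024), or evaluate the Hessian and gradient at different points (Werner, 1979). Estimating the third derivative from Hessian differences is also a known idea (Welzel and Hauser, 2024).

Kolda and Mayo (2011) prove asymptotic convergence of the power method with a large fixed shift. Theorem 1 is instead a quadratic analogue of the classical termination of gradient descent on a quadratic function with inverse eigenvalues as stepsizes.

The determinant argument in Theorem 3 is of the kind used for the eluder dimension (Russo and Van Roy, 2013). Theorem 4 follows the adversary approach of Brent, Winograd and Wolfe (1973). Woźniakowski (1974) showed that memory does not raise the maximal order in several variables when the old points may be placed arbitrarily. Our old points are the method's own iterates.

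## 3 Terminating stepsize schedule

We begin with the model. All proofs are in the appendix.

**Theorem 1.** For every $P$ and $u$ there is $s\in\mathbb R^d$ with $w_d(P,u,s)=0$. If $w_{d-1}(P,u,\cdot)$ never vanishes, then the zeros of $w_d(P,u,\cdot)$ form a compact set, and its Brouwer degree on any open ball containing them is odd.

The next lemma compares a block with its model. The map $P$ has to be accurate only along the directions actually taken.

**Lemma 1.** There is $K_0=K_0(f)$ with the following property. Suppose that $K\ge K_0$, $\|e^k\|\le1/K_0$, $\|P\|\le K$, $\|s\|_\infty\le K$ and $K^b\rho^\nu\le1$. Let $\eta=\max_{0\le j<d}\|(P-Q)(u^{k+j})\|$. Then, for $0\le j\le d$,
$$\|z_j\|\le K^b,\qquad \|z_j-w_j(P,u^k,s)\|\le K^b(\rho^\nu+\eta).$$
All iterates of the block lie within $2\rho$ of $x^*$.

**Definition 2.** A pair $(P,u)$ is *regular* if $w_0,\dots,w_{d-1}$ form a basis for every $s$ with $w_d=0$. Write $Q^j(u)=w_j(Q,u,0)$. A regular pair $(Q,u)$ is *typical* if $u,Q^1(u),\dots,Q^{d-1}(u)$ form a basis and $(Q,Q^d(u))$ is regular.

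**Lemma 2.** Fix $\nabla^2f(x^*)$. Then $(Q,u)$ is typical for all $(\nabla^3f(x^*),u)$ outside the zero set of a nonzero polynomial.

**Corollary 1.** Let $(Q,u)$ be regular, $\|u\|=1$ and $x^0=x^*+hu$. For all small $h>0$ there are $d$ stepsizes $\alpha_j=1+O(h)$ with $x^d=x^*$.

These stepsizes depend on information that the method does not have. We now remove that dependence.

## 4 Unknown third derivative

Each completed step measures the slice $Q[u^k,\cdot]$ through the matrix
$$A_k=\frac{H_{k+1}^{-1}(H_k-H_{k+1})}{2\alpha_k\|n^k\|}.$$
For a set $I$ of completed steps, define the ridge estimate
$$\operatorname{Fit}(I,\delta)=\operatorname*{argmin}_P\ \sum_{k\in I}\|P[u^k,\cdot]-A_k\|_F^2+\delta^2\|P\|_F^2 .$$

**Lemma 3.** Let $\varepsilon$ be small, and let $I$ consist of at most $d(d+1)$ steps with endpoints within $2\varepsilon$ of $x^*$. Then $P=\operatorname{Fit}(I,\varepsilon^\nu)$ satisfies $\|P\|\le C$ and $\|(P-Q)[u^k,\cdot]\|\le C\varepsilon^\nu$ for all $k\in I$.

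Aiming at $w_d=0$ would let the estimation error choose the next direction. We therefore aim slightly away from zero, so that every block starts from almost the same direction.

> **Algorithm 1. AN: Aimed Newton**
>
> Run block $0$ from $x^0$ with $s=0$, and set $v=u^d$. For $t=1,2,\dots$:
>
> 1. Set $\delta=\|n^{(t-1)d}\|^\nu$ and $P=\operatorname{Fit}(\text{steps of block }t-1,\ \delta)$.
> 2. Let $s$ be a least-norm solution of $w_d(P,u^{td},s)=\delta\log(1/\delta)\,v$.
> 3. Run block $t$ from $x^{td}$ with shifts $s$.

**Theorem 2.** Let Assumption 1 hold, let $(Q,u)$ be typical with $\|u\|=1$, and let $x^0=x^*+hu$ with $h>0$ small enough. Then AN is well defined and has order
$$\tau_d=\Big(2^{d-1}+\sqrt{4^{d-1}+\nu}\Big)^{1/d}.$$
The conclusion persists under all sufficiently small $C^{3,\nu}$ perturbations of $f$.

For $d=\nu=1$ this recovers the classical order $1+\sqrt2$.

## 5 Universal stepsize schedule

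Without genericity there are two difficulties. The shifts of Theorem 1 may be arbitrarily large, and past directions may fail to span $\mathbb R^d$. The first is handled by trading accuracy for smaller shifts.

**Lemma 4.** Let $\|u\|=1$ and $L\ge\max\{10d,\|P\|\}$. Then there is $s$ with $\|s\|_\infty\le L^{b^d}$ and $\|w_d(P,u,s)\|\le1/L$.

For the second, we trust the current estimate of $Q$. A block either achieves the predicted gain or moves in a direction that earlier measurements did not cover. The latter cannot happen $d+1$ times in a row. We allow larger shifts after each failure, so that the eventual gain pays for the failed blocks.

> **Algorithm 2. SN: Steered Newton**
>
> Set $c=b^{-d}$, $B=b^{d+2}$ and $\kappa_i=\nu B^{i-d-1}$. Repeat the following *epoch*.
>
> Let $\varepsilon=\rho_0$ be the length of the current Newton direction. For $i=0,\dots,d$:
>
> 1. Set $K_i=\varepsilon^{-\kappa_i}$ and $P_i=\operatorname{Fit}(\text{steps of this epoch so far},\ \varepsilon^\nu)$.
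> 2. At the current iterate $x^k$, let $s$ minimize $\|w_d(P_i,u^k,s)\|$ over $\|s\|_\infty\le K_i$.
> 3. Run the block with shifts $s$, and let $\rho_{i+1}=\|n^{k+d}\|$.
> 4. If $\rho_{i+1}\le K_i^{-c/2}\rho_i^m$, end the epoch.

**Theorem 3.** For every $d$ and $\nu\in(0,1]$ there is $\tau\ge2+\nu2^{-O(d^3)}$ with the following property. For every $f$ satisfying Assumption 1 and every $x^0$ close enough to $x^*$, SN satisfies $\alpha_k\to1$ and
$$\|x^k-x^*\|\le2\,\|n^0\|^{\tau^{k-d(d+1)}}\qquad\text{for all }k.$$

## 6 Limits on the local order

Consider any deterministic method that computes $x^{k+1}$ from the values of $f,\nabla f,\nabla^2f$ at $x^0,\dots,x^k$. It need not follow the Newton direction.

**Theorem 4.** Let $d\ge2$ and $\nu\in[0,1]$, and let $\bar\tau\in[2,\,2+\nu2^{1-d}]$ solve $\bar\tau^d=2\bar\tau^{d-1}+\nu$. Fix such a method, a function $f_0$ satisfying Assumption 1, and a nonoptimal $x^0$. There are compactly supported $\psi$ of arbitrarily small $C^{3,\nu}$ norm such that, on $f=f_0+\psi$,
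$$\|x^k-x^*\|\ge\exp(-C\bar\tau^k)\qquad\text{for all }k.$$

Here $C^{3,0}$ means $C^3$. Taking $\nu=0$ shows that a Lipschitz Hessian does not suffice for an order above $2$. For fixed $\nu>0$, Theorems 2 and 4 show that the best order guaranteed on a small neighborhood of a typical instance is $2+2^{-\Theta(d)}$. This holds whether or not the method is confined to Newton directions.

Finally, consider the two linesearches studied by Hanzely et al. (2024). Along the Newton ray, GN minimizes $f(y)$, and GRLS maximizes $(f(x^k)-f(y))/\langle\nabla f(y),H_k^{-1}\nabla f(y)\rangle$.

**Proposition 1.** Let $f(x)=\frac12\|x\|^2+x_1^2x_2+x_1x_2^2+2\|x\|^4$ on $\mathbb R^2$, and let $h>0$ be small. From $(h,0)$, neither GN nor GRLS has order above $2$. From $(h,h)$, no sequence of stepsizes in $[0,1]$ has order above $2$.

# Appendix: Proofs

### A.1 Proof of Theorem 1

We use two standard facts about Stiefel–Whitney classes $\mathrm{sw}_i$, with coefficients in $\mathbb Z_2$ (see Hatcher, 2017).

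1. Let $E$ be a real rank-two bundle over $M$, and let $y$ be $\mathrm{sw}_1$ of the tautological line bundle over the projectivization $\mathbb P(E)$. Then $H^*(\mathbb P(E))$ is a free $H^*(M)$-module with basis $1,y$, and $y^2=\mathrm{sw}_1(E)y+\mathrm{sw}_2(E)$.
2. If a rank-$d$ bundle over a closed connected $d$-manifold has $\mathrm{sw}_d\ne0$, then every transversal section has an odd number of zeros.

If $w_{d-1}$ vanishes for some $s$, then so does $w_d$. Assume therefore that $w_0,\dots,w_{d-1}$ never vanish.

*Compactifying the shifts.* We construct closed connected $j$-manifolds $M_j$, line bundles $L_j$ over them, and smooth fiberwise linear maps $\iota_j:L_j\to\mathbb R^d$. Let $M_0$ be a point, $L_0=\mathbb R$ and $\iota_0(1)=u$. Suppose that $\iota_j$ is injective on fibers. Let $M_{j+1}=\mathbb P(L_j\oplus\mathbb R)$, let $L_{j+1}$ be its tautological bundle, and set
$$\iota_{j+1}(\xi,t)=\iota_j(\xi)+tP(v).$$
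Here $v$ is a unit vector in the image of the corresponding fiber of $L_j$. The map is well defined because $P(-v)=P(v)$.

Call a stage *idle* if the line chosen at that stage is $\{t=0\}$. An idle stage leaves the image line unchanged. If $\iota_j(\xi)=w_i$, each other line is spanned by $(\sigma\xi,\|w_i\|^2)$ for a unique $\sigma\in\mathbb R$, and this vector maps to $\sigma w_i+P(w_i)$.

So the image of a fiber of $L_j$ is spanned by some $w_i(P,u,s)$, where $i\le j$ counts the non-idle stages. Hence $\iota_j$ is injective on fibers for $j\le d-1$, and $\iota_d$ is defined.

Regard $\iota_d$ as a section of $(L_d^*)^{\oplus d}$. It can vanish only at points with no idle stage. These points form an open set with coordinates $s\in\mathbb R^d$. On that set the spanning vectors above trivialize $L_d$, and the section equals $w_d(P,u,s)$. Its zero set is compact because $M_d$ is compact.

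*Counting zeros.* Let $y_j=\mathrm{sw}_1(L_j)$. Fact 1 gives $y_{j+1}^2=y_jy_{j+1}$, and so $y_{j+1}^{j+1}=y_j^{\,j}y_{j+1}\ne0$ by induction. Thus $\mathrm{sw}_d((L_d^*)^{\oplus d})=y_d^d\neq0$.

Take an open ball in $\mathbb R^d$ containing the zeros, and perturb the section inside it to a transversal one. By Fact 2 the number of zeros is odd. Therefore the Brouwer degree is odd, and $w_d$ has a zero. ∎

### A.2 Proof of Lemma 1

**Lemma 5.** Let $K\ge10$, $\|P\|\le K$, $\|s\|_\infty\le K$, $\|u\|=1$ and $\zeta\le1$. Suppose that the *defects* $\|y_0-u\|$ and $\|y_{j+1}-s_jy_j-P(y_j)\|$ are at most $\zeta$. Then $\|y_j\|,\|w_j\|\le K^{4^j}$ and $\|y_j-w_j\|\le K^{4^j}\zeta$.

*Proof.* Use induction with $Z=K^{4^j}$. The next norms are at most $KZ+KZ^2+1\le Z^4$. The next difference is at most $(K+2KZ)Z\zeta+\zeta\le Z^4\zeta$. ∎

Choose $K_0\ge\max\{10,\|Q\|\}$ so that, for $\|e\|\le1/K_0$, the remainder in (2) is at most $K_0\|e\|^{2+\nu}$ and
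$$\|n-e\|\le\tfrac14K_0\|e\|^2\le\tfrac14\|e\|.\tag{4}$$
Then $\|e^k\|\le2\rho$ and $\|z_0-u^k\|\le K\rho$.

Suppose that $j<d$ and $\|z_j\|\le Z=K^{4^j}$. Then $\|e^{k+j}\|\le\rho Z\le1/K_0$ and $|\alpha_{k+j}-1|\le K\rho\le1/2$. Dividing (2) by $\rho^{2^{j+1}}$ gives
$$\|z_{j+1}-s_jz_j-Q(z_j)\|\le K^2Z^2\rho+2KZ^3\rho^\nu\le3Z^4\rho^\nu\le1 .$$
Thus $\|z_{j+1}\|\le Z^4$, which proves the first bound by induction. It also gives $\|e^{k+j}\|\le K^b\rho^2\le\rho$ for $j\ge1$.

By (4), the vector $n^{k+j}/\rho^{2^j}$ has norm at most $2Z$ and lies within $KZ^2\rho$ of $z_j$. Therefore $\|(P-Q)(z_j)\|\le4Z^2\eta+6Z^5\rho$. The defects of $(z_j)$ with respect to $P$ are consequently at most $\zeta=K^{2\cdot4^d}(\rho^\nu+\eta)$.

We obtain $\|z_j-w_j\|\le2K^{4^d}\zeta$, from Lemma 5 if $\zeta\le1$ and from the norm bounds otherwise. Since $3\cdot4^d+1\le b$, the second bound follows. ∎

### A.3 Proof of Lemma 2

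After a linear change of variables, $\nabla^2f(x^*)=I$ and $Q$ ranges over the gradients of cubic forms. Allow complex forms, vectors and shifts. Call $s$ a *witness* for $(P,u)$ if $w_d=0$ and $\det(w_0,\dots,w_{d-1})=0$. Let $X$ be the set of pairs that have a witness. It contains all real pairs that are not regular.

*$X$ is closed.* Let $(P_l,u_l)\to(P,u)$, with witnesses $s^l$ and model vectors $w_j^l$. If $s^l$ has a convergent subsequence, its limit is a witness. So assume $\|s^l\|\to\infty$.

Passing to subsequences, we show by induction on $j$ that
$$w_j^l=a_ly_l,\qquad a_l\ne0,\qquad y_l\to w_i(P,u,s)$$
for some $s$ and some $i\le j$, where $i=j$ only if $a_l=1$ and $s_0^l,\dots,s_{j-1}^l$ converge. Indeed,
$$w_{j+1}^l=a_l^2\,[\,t_ly_l+P_l(y_l)\,],\qquad t_l=s_j^l/a_l .$$
If $t_l$ converges, the bracket tends to some $w_{i+1}(P,u,s')$. If $|t_l|\to\infty$, the bracket divided by $t_l$ tends to $w_i(P,u,s)$. This completes the induction.

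At $j=d$ we have $y_l=0$ and $i<d$. Thus $w_i(P,u,s)=0$, and $(P,u)\in X$.

*$X$ is a proper algebraic set.* By Chevalley's theorem, the projection of a complex algebraic set is constructible. A constructible set that is closed in the Euclidean topology is algebraic (Mumford, 1988). So $X$ is algebraic.

Now take $Q(x)=\nabla\sum_{i<d}x_i^2x_{i+1}$ and $u=(1,0,\dots,0)$. For all shifts and all $j<d$, coordinate $j+1$ of $w_j$ equals $1$ and the later coordinates vanish. This pair is therefore outside $X$, and some nonzero polynomial $p$ vanishes on $X$.

The same example shows that $\det(u,Q^1(u),\dots,Q^{d-1}(u))$ is a nonzero polynomial. So is $p(Q,Q^d(u))$, because $(Q,u)\mapsto(Q,Q^d(u))$ is a local diffeomorphism at $Q(x)=(x_1^2,\dots,x_d^2)$, $u=(1,\dots,1)$. The product of these three polynomials vanishes at every real pair that is not typical. Its real or imaginary part is the required polynomial. ∎

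### A.4 Proof of Corollary 1

Regularity implies that $w_{d-1}$ never vanishes. Take a ball as in Theorem 1. On its closure the map $s\mapsto z_d$ is continuous. By Lemma 1 with $P=Q$, it converges uniformly to $w_d(Q,u,\cdot)$ as $h\to0$. For small $h$ its degree is therefore odd, and it has a zero. ∎

### A.5 Proof of Lemma 3

Integrating $\nabla^3f$ along step $k$ gives
$$H_k-H_{k+1}=\alpha_k\|n^k\|\big(\nabla^3f(x^*)[u^k]+O(\varepsilon^\nu)\big).$$
Hence $A_k=Q[u^k,\cdot]+O(\varepsilon^\nu)$. The objective of Fit is thus $O(\varepsilon^{2\nu})$ at $Q$, and therefore also at its minimizer $P$. Both claims follow. ∎

### A.6 Proof of Theorem 2

In this proof, constants may depend on $(Q,u)$ but not on $h$ or $t$. Replacing $u$ by $\lambda u$ and $s_j$ by $\lambda^{2^j}s_j$ multiplies $w_j$ by $\lambda^{2^j}$. So $(Q,u^\circ)$ is regular for $u^\circ=Q^d(u)/\|Q^d(u)\|$.

Let $\mathcal B$ be an open ball about the origin containing the zeros of $w_d(Q,u^\circ,\cdot)$. There are $\beta>0$ and a neighborhood $\mathcal N$ of $(Q,u^\circ,0)$ such that, for $(P,u',y)\in\mathcal N$:

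- the equation $w_d(P,u',s)=y$ has a solution in $\mathcal B$, by Theorem 1 and stability of the degree;
- every solution in $\mathcal B$ satisfies $|\det(w_0,\dots,w_{d-1})|\ge\beta$, by regularity and compactness.

Decrease $\beta$ so that also $|\det(u,\dots,Q^{d-1}(u))|\ge\beta$. Fix a large constant $K$ for Lemma 1. Set $\beta'=\frac12\beta(2K^b)^{-d}$ and $\rho_t=\|n^{td}\|$.

We prove the following for all $t\geq1$ by induction.

1. $\rho_t\le\rho_{t-1}$, and block $t-1$ stays within $2\rho_{t-1}$ of $x^*$.
2. The $d$ unit directions of block $t-1$ have determinant at least $\beta'$ in absolute value.
3. $\|u^{td}-v\|\le C/\log(1/\rho_0)$.

For $t=1$, use Lemma 1 with $P=Q$ and $s=0$. It also shows that $v\to u^\circ$ as $h\to0$.

Assume the claims for $t$. Lemma 3 and claim 2 give $\|P-Q\|\le C\delta$, where $\delta=\rho_{t-1}^\nu$. For small $h$, the triple $(P,u^{td},\delta\log(1/\delta)v)$ lies in $\mathcal N$. The least-norm solution therefore exists and lies in $\mathcal B$.

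Since $\rho_t^\nu\le\delta$, Lemma 1 and (4) give $n^{td+j}/\rho_t^{2^j}=w_j+O(\delta)$ for $j\le d$. This yields claim 2 for $t+1$, and
$$n^{(t+1)d}=\rho_t^m\,\delta\,\big(\log(1/\delta)\,v+O(1)\big),$$
which yields claims 1 and 3.

With $a_t=\log(1/\rho_t)$, the last display implies
$$a_{t+1}\ge ma_t+\nu a_{t-1}-\log(2a_{t-1}).$$
Let $\Lambda=\tau_d^d$, so that $\Lambda^2=m\Lambda+\nu$, and put $S_t=a_t+\nu a_{t-1}/\Lambda\le2a_t$. Then $S_{t+1}\ge\Lambda S_t-\log(2S_t)$. Since $S_1$ is large, $S_t$ grows geometrically and $\sum_t\log(2S_t)/S_t<\infty$. It follows that $\inf_tS_t/\Lambda^t>0$, and claim 1 gives order $\tau_d$.

We used only that the error map and the initial direction are near $(Q,u)$, that $\|e^0\|$ is small, and the constants of Lemmas 1 and 3. All of these are stable under small $C^{3,\nu}$ perturbations. ∎

### A.7 Proof of Lemma 4

Take shifts from Theorem 1, and let $n\le d$ be the first index with $w_n=0$. For $j<n$ set $v_j=w_j/\|w_j\|$ and $t_j=s_j/\|w_j\|$. Then
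$$t_jv_j+P(v_j)=\lambda_jv_{j+1}\quad(j<n-1),\qquad t_{n-1}v_{n-1}+P(v_{n-1})=0,$$
with $\lambda_j>0$. In particular $|t_{n-1}|\le L$.

One of the $d$ intervals $(L^{b^i},L^{b^{i+1}}]$, $0\le i<d$, therefore contains no $|t_j|$. Write it as $(R,R^b]$. We keep the steps with $|t_j|\le R$, say $j_0<\dots<j_{l-1}=n-1$. Every other step barely turns the direction:
$$\|v_{j+1}-\operatorname{sign}(t_j)v_j\|\le2L/|t_j|\le2R^{1-b}.$$

For $i<l$ define $y_i=a_iv_{j_i}$ and $s_i'=a_it_{j_i}$, where $a_0=\pm1$ and $a_{i+1}=\pm a_i^2\lambda_{j_i}$. Set $y_l=0$. Since $\lambda_{j_i}\le2R$, we have $|a_i|\le(2R)^{2^i-1}\le R^{m-2}$ and $|s_i'|\le R^m\le L^{b^d}$.

The vector $s_i'y_i+P(y_i)$ equals $a_i^2\lambda_{j_i}v_{j_i+1}$ for $i<l-1$, and equals $0$ for $i=l-1$. With suitable signs, all defects of $(y_i)$ are thus at most $R^{m-2}\cdot2dR^{1-b}\le R^{m-b}$. Lemma 5 with $K=R^m$ gives
$$\|w_l(P,u,s')\|\le R^{8^d+m-b}\le1/L .$$
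Pad $s'$ with zeros. The bound is preserved, since $\|w\|\le1/L$ implies $\|P(w)\|\le1/L$. ∎

### A.8 Proof of Theorem 3

Consider an epoch that starts near $x^*$, so that $\varepsilon$ is small. The parameters satisfy
$$2b\sum_{i=0}^d\kappa_i\le\nu/2,\qquad B\ge16bm/c.\tag{5}$$

Inductively, $\rho_i\le\varepsilon$ and the epoch has stayed within $2\varepsilon$ of $x^*$. Lemma 3 gives $\|P_i\|\le C$. Lemma 4 with $L=K_i^c$ then shows that the chosen shifts satisfy $\|w_d\|\le K_i^{-c}$. By (5), $K_i^b\varepsilon^\nu\le K_i^{-b}$, so Lemma 1 applies. Writing $\eta_i$ for its quantity $\eta$, we get
$$\rho_{i+1}\le K_i^{2b}\rho_i^m\le\rho_i,\qquad \frac{\rho_{i+1}}{\rho_i^m}\le2K_i^{-c}+2K_i^{-b}+2K_i^b\eta_i.\tag{6}$$
This continues the induction.

*Some block passes the test.* Suppose that all $d+1$ blocks fail. Then (6) forces $\eta_i\ge K_i^{-2b}$ for every $i$. So block $i$ contains a unit Newton direction $v_i$, and there is a unit vector $p_i$, such that the linear functional
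$$\ell_i(x)=\langle p_i,(P_i-Q)[x,v_i]\rangle$$
satisfies $\ell_i(v_i)\ge K_i^{-2b}$. By Lemma 3, $\|\ell_i\|\le C$ and $|\ell_i(v_j)|\le C\varepsilon^\nu$ for $j<i$.

The matrix $(\ell_i(v_j))_{i,j=0}^d$ is singular, because its $d+1$ columns depend linearly on vectors in $\mathbb R^d$. Every term of its determinant, other than the diagonal product, contains an entry below the diagonal. Hence
$$0=\det(\ell_i(v_j))\ge\prod_{i=0}^dK_i^{-2b}-C\varepsilon^\nu\ge\varepsilon^{\nu/2}-C\varepsilon^\nu,$$
which is false for small $\varepsilon$.

*The gain exceeds the losses.* Let block $i$ be the first to pass. Combining the test with the first bound in (6) for the earlier blocks gives
$$\frac{\log\rho_{i+1}}{\log\varepsilon}\ge m^{i+1}+\frac{c\kappa_i}2-2b\sum_{j<i}\kappa_jm^{i-j}\ge m^{i+1}+\kappa_i\Big(\frac c2-\frac{4bm}B\Big)\ge m^{i+1}+\gamma,$$
where $\gamma=c\kappa_0/4=\nu2^{-O(d^3)}$.

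An epoch therefore takes $N\le\bar N=d(d+1)$ steps and replaces $\varepsilon$ by at most $\varepsilon^{2^N+\gamma}$. Set
$$\tau=(2^{\bar N}+\gamma)^{1/\bar N}\ge2+\frac{\gamma}{\bar N3^{\bar N}}.$$
Since $\tau^N-2^N$ increases with $N$, we have $\tau^N\le2^N+\gamma$. So $\|n^k\|\le\|n^0\|^{\tau^k}$ whenever $k$ starts an epoch. Within an epoch, errors are at most $2\varepsilon$ and $|\alpha_k-1|\le K_i\varepsilon\le\sqrt\varepsilon$. Both claims follow. ∎

### A.9 Proof of Theorem 4

Let $x_0^*$ minimize $f_0$, and fix a small $\theta>0$. Define
$$\delta_j=\min\{1,\|x^0-x_0^*\|/2\}\quad(j\le0),\qquad \delta_{k+1}=\theta^{k+1}\delta_k^2\,\delta_{k-d+1}^\nu\quad(k\ge0).$$
Let $F_k$ be the affine hull of $x^{k-d+2},\dots,x^k$, omitting negative indices. We construct functions $f_{k+1}=f_k+\psi_k$, with minimizers $x_{k+1}^*$, such that:

1. $\psi_k$ and its first two derivatives vanish at $x^0,\dots,x^k$;
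2. $\|\psi_k\|_{C^{3,\nu}}\le C\theta^{k+1}$, and $\psi_k$ is supported within distance $2$ of $x_0^*$;
3. $\|x^*_{k+1}-x^*_k\|\le C\delta_{k+1}$ and $\operatorname{dist}(x^*_{k+1},F_{k+1})\ge2\delta_{k+1}$.

In the construction, $C$ is independent of $k$ and $\theta$. For small $\theta$, property 2 gives uniform bounds $\mu I\preceq\nabla^2f_k\preceq LI$, with $\mu>0$, within distance $2$ of $x_0^*$. Property 3, the choice of $\delta_0$ and the bound $\delta_{k+1}\le\theta\delta_k$ give
$$\operatorname{dist}(x_l^*,F_j)\ge\delta_j\quad(l\ge j),\qquad \|x_l^*-x_0^*\|\le1.\tag{7}$$

*Moving the minimizer.* Let $x^{k+1}$ be the next query of the method on $f_k$. Choose a hyperplane $\Pi$ containing the at most $d$ points $x^{k-d+2},\dots,x^{k+1}$. Let $g$ be a normal of $\Pi$ of length $\sigma=2L^2\delta_{k+1}/\mu$, pointing into a closed half-space that contains $x_k^*$.

By strong convexity there is $z$ with $\nabla f_k(z)=g$ and $\|z-x_k^*\|\le\sigma/\mu$. Moreover,
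$$\langle g,z-x_k^*\rangle\ge\mu\|z-x_k^*\|^2\ge\mu\sigma^2/L^2 .$$
So $\operatorname{dist}(z,\Pi)\ge2\delta_{k+1}$. Since $F_{k+1}\subset\Pi$, the choice $x_{k+1}^*=z$ satisfies property 3. It remains to find $\psi_k$ with $\nabla\psi_k(z)=-g$.

*Hiding the move.* Put $R=\delta_{k-d+1}$ and $h=\operatorname{dist}(z,F_k)\ge\delta_k$. Fix a smooth cutoff $\chi$ that is supported in the open unit ball and equals $1$ near $0$. We take $\psi_k(x)=\pi(x)\chi((x-z)/R)$ for a polynomial $\pi$. By (7), the support misses every $x^j$ with $j\le k-d+1$.

If $h>R$, the support also misses $F_k$, and we take $\pi(x)=-\langle g,x-z\rangle$.

If $h\le R$, let $y$ be the projection of $z$ onto $F_k$, let $a=(z-y)/h$, and take
$$\pi(x)=-h^{-2}\,\langle a,x-y\rangle^2\,\big\langle g-\tfrac23\langle g,a\rangle a,\ x-y\big\rangle .$$
Both $a$ and $g$ are normal to $F_k$, so all three affine factors vanish on $F_k$.

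In both cases $\nabla\psi_k(z)=-g$ and property 1 holds. Also $\|\nabla^i\psi_k\|\le C\sigma\delta_k^{-2}R^{3-i}$ for $0\le i\le4$. Interpolating between $i=3$ and $i=4$ gives
$$\|\psi_k\|_{C^{3,\nu}}\le C\sigma\delta_k^{-2}R^{-\nu}\le C\theta^{k+1},$$
which is property 2.

*Conclusion.* The sum $\psi=\sum_k\psi_k$ has norm $O(\theta)$. By property 1, the method makes the same queries on $f=f_0+\psi$. The minimizer of $f$ is $x^*=\lim_k x_k^*$, so (7) gives $\|x^k-x^*\|\ge\delta_k$. Finally, $a_k=\log(1/\delta_k)$ satisfies
$$a_{k+1}=2a_k+\nu a_{k-d+1}+(k+1)\log(1/\theta),$$
and hence $a_k=O(\bar\tau^k)$. ∎

### A.10 Proof of Proposition 1

The Hessian is at least $(1-5\|x\|+8\|x\|^2)I$, so $f$ is strongly convex with $x^*=0$. Here $Q(x)=(2x_1x_2+x_2^2,\ x_1^2+2x_1x_2)$, which maps each coordinate axis into the other.

Let $x^k=ru$, with $r$ small and $u$ a unit vector near an axis. By (2), the point of the Newton ray nearest to $0$ is
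$$y_0=r^2\big(Q(u)-\langle Q(u),u\rangle u\big)+O(r^3),\qquad \|y_0\|\ge r^2/2 .$$
On $\{f\le f(x^k)\}$, both $2f(y)$ and the denominator of GRLS equal $(1+O(r))\|y\|^2$. The numerator of GRLS never exceeds $f(x^k)$, and it equals $(1-O(r^2))f(x^k)$ at $y_0$.

Both linesearches therefore return a point $y$ with $\|y\|^2\le(1+O(r))\|y_0\|^2$, that is, $\|y-y_0\|=O(\sqrt r)\|y_0\|$. The direction thus turns by a right angle, up to an error $O(\sqrt r)$. These errors sum to $O(\sqrt h)$, so all directions remain near the axes. Hence $\|x^{k+1}\|\ge\|x^k\|^2/2$ for all $k$.

For the second claim, the diagonal is invariant by symmetry. On it, (2) reads $t^+=(1-\alpha)t+\alpha(3t^2+O(t^3))$. For small $t>0$ and $\alpha\in[0,1]$, this gives $2t^2\le t^+\le t$. ∎
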